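# Spurious Overdispersion in Negative Binomial Regression Fitted to Poisson Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a negative binomial distribution is fitted to a Poisson sample, the estimated dispersion tends to zero. We determine how many irrelevant covariates this property can withstand. Suppose that $n$ iid Poisson counts with a fixed mean are fitted by a log-linear negative binomial regression with a common size parameter, using a nonrandom design that contains an intercept and has dimension at most $d$. Over such designs, the worst-case order of the maximum likelihood estimate of the dispersion is $n^{-1/2}+d^2/(n\log^2 n)$ when $d$ is below a small multiple of $(n\log^2n)^{1/3}$, and $\sqrt{d/n}$ when $d$ is above a large multiple of it. The estimate is consistent for all designs if and only if $d=o(n)$. The likelihood ratio test for overdispersion keeps its asymptotic level for all designs if and only if $d=o(n^{1/4}\log n)$. If the counts are instead modeled with a common success probability, then whenever $d/\log n\to\infty$ there are designs on which the test rejects with probability tending to one.

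## 1 Introduction

A negative binomial (NB) distribution with size $\nu>0$, mean $\mu>0$ and dispersion $\alpha=1/\nu$ has variance $\mu+\alpha\mu^2$. The logarithm of its probability mass function (PMF) is
$$
\ell_\alpha(y,\mu)=\sum_{j=0}^{y-1}\log(1+j\alpha)+y\log\mu-\Big(y+\frac1\alpha\Big)\log(1+\alpha\mu)-\log y!\,. \tag{1}
$$
The limit $\ell_0(y,\mu)=y\log\mu-\mu-\log y!$ corresponds to the Poisson distribution.

Yang et al. (2024) studied the maximum likelihood estimate (MLE) of the NB parameters when $Y_1,\dots,Y_n$ are iid Poisson$(\lambda)$. Their Theorem 3.5 states that $\hat\nu\to\infty$ almost surely if the upper bound imposed on $\nu$ diverges. They also parameterized the family by $\mu$ and $p=\nu/(\nu+\mu)\in(0,1]$, and proved in their Theorem 4.5 that $\hat p\to1$ almost surely. A large Poisson sample is thus recognized as Poisson.

In applications the mean is usually modeled by covariates, many of which may be irrelevant. We keep the same iid Poisson data and ask how far these conclusions extend when the fitted model has $d$ regression coefficients. For fixed $d$ and a regular design, $\hat\alpha$ is of order $n^{-1/2}$, and the likelihood ratio statistic has the limit $\frac12\chi^2_0+\frac12\chi^2_1$ (Chernoff, 1954; Lawless, 1987). One might expect further covariates to lower the estimated dispersion, because they absorb variation. The adjustment of Dean and Lawless (1989) compensates for an effect in this direction.

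Likelihood theory with growing dimension has been developed for exponential families under moment conditions (Portnoy, 1988), and for stratified models, where the usual profile likelihood approximations hold with $o(n^{1/2})$ strata (Sartori, 2003). Lerasle and Roche (2026) gave finite-sample bounds for Poisson regression with Gaussian covariates. Closest to our viewpoint, Chardon et al. (2026) determined the worst case of the logistic likelihood ratio over designs and true parameters, which carries a logarithmic factor beyond $d$. To our knowledge, the worst case over designs has not been determined for the NB dispersion.

We show that irrelevant covariates can create overdispersion, and we find how much. For fixed $\lambda$ and nonrandom designs containing an intercept, Theorems 3.1 and 3.2 give the following orders. Here $D_n=(n\log^2n)^{1/3}$, and $c_1,c_2$ depend only on $\lambda$.

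| Dimension | Worst-case order of $\hat\alpha=1/\hat\nu$ |
|---|---|
| $d\le n^{1/4}\log n$ | $n^{-1/2}$ |
| $n^{1/4}\log n\le d\le c_1D_n$ | $d^2/(n\log^2n)$ |
| $c_2D_n\le d\le n$ | $\sqrt{d/n}$ |

Section 2 compares the NB and Poisson profile likelihoods. In Section 3 we derive the table and show that *(i)* $\hat\nu\to\infty$ for all designs exactly when $d=o(n)$; and *(ii)* the likelihood ratio test is asymptotically valid for all designs exactly when $d=o(n^{1/4}\log n)$ (see Theorem 3.3). In Section 4 we show that regression with a common $p$ can fail as soon as $d/\log n\to\infty$ (see Theorem 4.1). Section 5 contains concluding remarks. All proofs are in Section S1 of the Supplementary Material.

## 2 Profile Likelihood for Negative Binomial Regression

Throughout, $Y_1,Y_2,\dots$ are iid Poisson$(\lambda)$ with $\lambda>0$ fixed, and $1\le d=d_n\le n$. A *design* is a nonrandom linear subspace $V\subset\mathbb R^n$ containing the constant vectors, namely the column space of a model matrix with an intercept. We write $\mathcal V_{n,d}$ for the set of designs of dimension at most $d$.

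The letters $c$ and $C$ denote positive constants that depend only on $\lambda$ and may change between occurrences. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

### 2.1 Likelihood decomposition

The fitted model treats the $Y_i$ as independent NB variables with a common $\alpha$ and with $(\log\mu_i)_i\in V$. It contains the true distribution. Its profile log-likelihood is
$$
h(\alpha)=\sup_{\eta\in V}\sum_{i=1}^n\ell_\alpha(Y_i,\lambda e^{\eta_i}),\qquad \alpha\ge0 .
$$
Let $r_\alpha=\ell_\alpha-\ell_0$. From (1),
$$
\frac{\partial\ell_\alpha(y,\mu)}{\partial\log\mu}=\frac{y-\mu}{1+\alpha\mu},\qquad
r_\alpha(y,y)=\sum_{j<y}\log(1+j\alpha)-\int_0^y\log(1+x\alpha)\,dx . \tag{2}
$$
Consequently,
$$
r_\alpha(y,\mu)=r_\alpha(y,y)+\int_y^\mu\frac{\alpha(x-y)}{1+\alpha x}\,dx,\qquad -\alpha y\le r_\alpha(y,y)\le0, \tag{3}
$$
and the integral in (3) lies between $0$ and $\alpha(\mu-y)^2/2$.

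The PMF extends continuously to $(\alpha,\mu)\in[0,\infty)\times[0,\infty]$, so $h$ is continuous. If some $Y_i>0$, then $h(\alpha)\to-\infty$ as $\alpha\to\infty$ by (2). Otherwise $h\equiv0$. Hence $h$ has a maximizer. We let $\hat\alpha=1/\hat\nu$ be any global maximizer, and let $\Lambda_n=2\{h(\hat\alpha)-h(0)\}$ be the likelihood ratio statistic.

We separate the effect of the covariates by writing
$$
h(\alpha)-h(0)=R_n(\alpha)+\Gamma(\alpha)-\Gamma(0), \tag{4}
$$
where
$$
R_n(\alpha)=\sum_i r_\alpha(Y_i,\lambda),\qquad \Gamma(\alpha)=h(\alpha)-\sum_i\ell_\alpha(Y_i,\lambda)\ge0 .
$$
Let $U_n=\frac12\sum_i\{(Y_i-\lambda)^2-Y_i\}$. By the central limit theorem, $Z_n=U_n/(\lambda\sqrt{n/2})$ converges in distribution to $N(0,1)$.

**Lemma 2.1.** *There is a constant $A\ge1$ such that the following hold with probability 1.*

*(i) For all large $n$, $\hat\alpha\le A$ for every design.*

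*(ii) Uniformly on $[0,A]$, $R_n(\alpha)=\alpha U_n-n\alpha^2\{Q(\alpha)+o(1)\}$, where $Q$ is nonrandom, continuous and positive, with $Q(0)=\lambda^2/4$.*

**Example 2.1. One-way layouts.** Suppose that $V$ assigns a free mean to each group of a partition. By (2), the fitted means are the group averages for every $\alpha$. By (3), each group average minimizes the sum of $r_\alpha(Y_i,\mu)$ over its group. Hence $h(\alpha)-h(0)\le R_n(\alpha)$, and $\hat\alpha=O_P(n^{-1/2})$ for any number of groups. A large dimension alone therefore does not produce overdispersion. □

### 2.2 Comparison with the Poisson fit

Let $\kappa(x)=x\log(x/\lambda)-x+\lambda$ for $x\geq 0$. This is the convex conjugate of $\lambda(e^t-1)$, so Fenchel duality (Rockafellar, 1970, Section 31) gives
$$
\Gamma(0)=\min\Big\{\sum_i\kappa(\mu_i):\ \mu\in[0,\infty)^n,\ Y-\mu\perp V\Big\}.
$$
The minimizer $\hat\mu$ always exists. It is the vector of fitted Poisson means whenever the Poisson likelihood equations have a solution. Put $B^2=\sum_i(\hat\mu_i-\lambda)^2$.

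**Lemma 2.2.** *For every sample and design, $\kappa(\lambda+B)\le\Gamma(0)$. Furthermore, if $\hat\mu_i\le Y_i+\lambda+1/\alpha$ for all $i$, and in particular if $\alpha B\le1$, then*
$$
h(\alpha)-h(0)\le R_n(\alpha)+\alpha B^2 .
$$

## 3 Dispersion Estimates for a Poisson Sample

### 3.1 Upper bounds for all designs

By (4), we need to control $\Gamma(\alpha)$. To locate the thresholds exactly, we cannot lose a logarithmic factor in doing so. We first count the possible positions of the large coordinates of a linear predictor. For $\eta\in\mathbb R^n$, let
$$
\rho(\eta)=\sum_i\min(\eta_i^2,1),\qquad \sigma_i(\eta)=\operatorname{sign}(\eta_i)\,1\{|\eta_i|>1\}.
$$

**Lemma 3.1.** *For each $\epsilon\in(0,1)$ there is a $C_\epsilon$ such that, for all $n$, $d$, $V\in\mathcal V_{n,d}$ and $s\ge0$,*
$$
\#\{\sigma(\eta):\eta\in V,\ \rho(\eta)\le s\}\le\exp(\epsilon s+C_\epsilon d).
$$

The proof combines random sampling in the manner of Clarkson and Shor (1989), a leverage estimate from Cohen et al. (2015), and the Gaussian shift used in proving the dual Sudakov inequality (Ledoux and Talagrand, 1991).

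**Lemma 3.2.** *Let $\Gamma^*=\sup_{0\le\alpha\le A}\Gamma(\alpha)$. For all $V\in\mathcal V_{n,d}$ and $x\ge0$, we have $P\{\Gamma^*>C(d+x)\}\le e^{-x}$.*

Since $\kappa(x)\sim x\log x$, Lemmas 2.2 and 3.2 bound $B$ by a multiple of $d/\log d$. This is the source of the logarithms in our first main result.

**Theorem 3.1.** *There is a constant $c_1\in(0,1]$ such that the following hold for every sequence $V_n\in\mathcal V_{n,d}$.*

*(i) $\hat\alpha=O_P(\sqrt{d/n})$. If $d=o(n)$, then $\hat\nu\to\infty$ with probability 1.*

*(ii) If $d\le c_1D_n$, then $\hat\alpha=O_P\{n^{-1/2}+d^2/(n\log^2n)\}$.*

### 3.2 Designs attaining the bounds

Our construction uses incidental parameters (Neyman and Scott, 1948) to bias one common coefficient. A few observations with a large covariate value turn that bias into large residuals, which the NB likelihood reads as overdispersion.

**Example 3.1. Pairs with leverage points.** Let $1\le m\le k\le n/6$ be integers and let $b\ne0$. Let $I_1$ consist of the first $2k$ indices, $I_2$ of the next $m$, and $I_0$ of the remaining $n_0\ge n/2$. Define a design of dimension $k+2$ by
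$$
\log\mu_i=\begin{cases}\gamma,& i\in I_0,\\ \gamma-\beta+\theta_j,& i=2j-1,\ 1\le j\le k,\\ \gamma-\beta-\theta_j,& i=2j,\ 1\le j\le k,\\ \gamma+b\beta,& i\in I_2 .\end{cases}
$$
Write $g=e^\gamma$, $v=e^{\gamma-\beta}$, $L=e^{\gamma+b\beta}$ and $\Delta_j=Y_{2j-1}-Y_{2j}$.

Given $v$, the Poisson likelihood of pair $j$ is maximized by the means $\frac12\{(\Delta_j^2+4v^2)^{1/2}\pm\Delta_j\}$. Each of these is at most the corresponding $Y_i+v$. The maximized log-likelihood of all the pairs has derivative $-kH(v)$ with respect to $\log v$, where
$$
H(v)=\frac1k\sum_{j=1}^k\big\{(\Delta_j^2+4v^2)^{1/2}-Y_{2j-1}-Y_{2j}\big\}\le2v .
$$
Let $\bar Y_{(0)}$ and $\bar Y_{(2)}$ be the averages over $I_0$ and $I_2$. The remaining Poisson likelihood equations, together with the relation among $g$, $v$ and $L$, are
$$
L=\bar Y_{(2)}+\frac{kH(v)}{bm},\qquad g=\bar Y_{(0)}-\Big(1+\frac1b\Big)\frac{kH(v)}{n_0},\qquad L=g\,(g/v)^b . \tag{5}
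$$

The function $EH(v)$ is continuous and strictly increasing. The bias arises because $EH(\lambda)>0$. Fix $\beta_0\in(0,1]$ such that $\delta=\frac12EH(\lambda e^{-3\beta_0})>0$. If $k\to\infty$, then whp
$$
\delta\le H(v)\le2\lambda\quad\text{for all } v\in[\lambda e^{-3\beta_0},\lambda]. \tag{6}
$$
□

**Lemma 3.3.** *There are constants $M_0$ and $\epsilon_0>0$ with the following property. In Example 3.1, let $M=M_n\ge M_0$, $b=\beta_0^{-1}\log M$ and $k=\lceil mM\log M\rceil$. If $k\to\infty$ and $k\le\epsilon_0n$, then whp (5) has a solution satisfying*
$$
\lambda e^{-2\beta_0}\le v\le\lambda,\qquad 0<g\le2\lambda,\qquad |g-\bar Y_{(0)}|\le Ck/n,\qquad cM\le L\le CM .
$$

With $m=1$, a single fitted mean has order $d/\log d$, the largest that Lemmas 2.2 and 3.2 allow. Its effect on the likelihood ratio is measured by
$$
t_n=\frac{d^2}{\sqrt n\,\log^2n}.
$$

**Lemma 3.4.** *There are constants $c,C$ such that, if $d\le c_1D_n$, the following hold.*

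*(i) For every sequence $V_n\in\mathcal V_{n,d}$ and every $\epsilon\in(0,1)$, whp $\sqrt{\Lambda_n}\le(1+\epsilon)(Z_n+Ct_n+\epsilon)_+$.*

*(ii) There is a sequence $V_n\in\mathcal V_{n,d}$ such that, for every $\epsilon\in(0,1)$, whp $\sqrt{\Lambda_n}\ge(1-\epsilon)(Z_n+ct_n-\epsilon)_+$.*

For larger $d$, a second mechanism appears. The NB likelihood penalizes an excessive fitted mean only logarithmically, so $\beta$ can move a fixed distance beyond its Poisson estimate. This gains a multiple of $d$ in log-likelihood. The two mechanisms show that both parts of Theorem 3.1 are sharp.

**Theorem 3.2.** *There are constants $c,c_2>0$ such that the following hold.*

*(i) If $c_2D_n\le d\le n$, there are designs $V_n\in\mathcal V_{n,d}$ for which whp $\hat\alpha\ge c\sqrt{d/n}$.*

*(ii) If $d\le c_1D_n$, there are designs $V_n\in\mathcal V_{n,d}$ for which*
$$
\liminf_{n\to\infty}P\Big\{\hat\alpha\ge c\Big(\frac1{\sqrt n}+\frac{d^2}{n\log^2n}\Big)\Big\}>0 .
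$$
*This probability tends to one if $d/(n^{1/4}\log n)\to\infty$.*

If $d/n$ is bounded below by any positive constant, however small, then the designs in (i) have bounded covariates and $\hat\nu$ is bounded whp. The condition $d=o(n)$ in Theorem 3.1 is therefore necessary. Note also that the worst-case order increases by a factor of $\log n$ as $d$ passes from $c_1D_n$ to $c_2D_n$.

### 3.3 The likelihood ratio test

Fix $a\in(0,1/2)$, and let $z_a$ be the upper $a$-quantile of $N(0,1)$. The usual level-$a$ test rejects the Poisson model when $\Lambda_n>z_a^2$.

**Theorem 3.3.** *Let $\pi_n=\sup_{V\in\mathcal V_{n,d}}P(\Lambda_n>z_a^2)$. Then (i) $\pi_n\to a$ if and only if $d=o(n^{1/4}\log n)$, and otherwise $\limsup_n\pi_n>a$; and (ii) $\pi_n\to1$ if and only if $d/(n^{1/4}\log n)\to\infty$.*

## 4 Regression under the $(\mu,p)$ Parameterization

The extended family of Yang et al. (2024) has the PMF
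$$
f_{\mu,p}(y)=\frac{p^{\mu p/(1-p)}}{y!}\prod_{j<y}\{\mu p+j(1-p)\},
$$
with the Poisson distribution at $p=1$. Without covariates it is equivalent to (1). With covariates, holding $p$ common and holding $\nu$ common give different models, known as NB1 and NB2 respectively (Cameron and Trivedi, 1986).

Consider the model with a common $p$ and $(\log\mu_i)_i\in V$. Put $w=-\log p$ and $u_i=\mu_ipw/(1-p)$, with $u_i=\mu_i$ at $p=1$. Since $V$ contains the constants, the constraint becomes $(\log u_i)_i\in V$. The log-likelihood is
$$
\sum_i\ell_0(Y_i,u_i)+F(u,w),\qquad F(u,w)=\sum_i\sum_{j<Y_i}\log\Big(1+\frac{jw}{u_i}\Big)-Tq(w), \tag{7}
$$
where $T=\sum_iY_i$ and $q(w)=-\log\int_0^1e^{-wx}dx$. The function $q$ is concave and unbounded, with $q(0)=0$ and $0<q'\le1/2$. Let $\hat p$ be any MLE of $p$, and let $\tilde\Lambda_n$ be the likelihood ratio statistic for $p=1$.

In (7), apparent overdispersion comes from fitted means that are too small. These can be made exponentially small by taking $b<0$ in Example 3.1.

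**Theorem 4.1.** *Suppose that $d/\log n\to\infty$ and $d\le n$. There are designs $V_n\in\mathcal V_{n,d}$ for which, whp, the MLE exists and*
$$
\tilde\Lambda_n\ge cd,\qquad 1-\hat p\ge c\sqrt{\frac{d}{n\log(en/d)}}\,.
$$

Suppose, for instance, that $d=\lceil\log^2n\rceil$. With a common $\nu$, the test is asymptotically valid and the dispersion estimate is $O_P(n^{-1/2})$ on every design. With a common $p$, both properties fail on some design.

## 5 Conclusion

For iid Poisson data with a fixed mean, the conclusion $\hat\nu\to\infty$ extends to all designs of dimension $o(n)$ and no further. The usual test for overdispersion has the much lower threshold $n^{1/4}\log n$, and the tolerance for irrelevant covariates depends strongly on which NB parameter is held common.

These are worst-case results, and Example 2.1 shows that particular designs can behave much better. Two questions remain open. In the window $c_1D_n<d<c_2D_n$, our bounds determine the order of $\hat\alpha$ only up to a factor of $\log n$. For the common-$p$ model, we have proved lower bounds only.

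---

# Supplementary Material

## S1 Proofs

**Proof of Lemma 2.1:** By (2), $\ell_\alpha(1,\mu)\le\ell_\alpha(1,1)\le-\log(1+\alpha)$. All log-probabilities are nonpositive, so for every design
$$
h(\alpha)\le-\#\{i:Y_i=1\}\log(1+\alpha),\qquad h(0)\ge\sum_i\ell_0(Y_i,\lambda).
$$
The strong law of large numbers gives (i).

As a function of $\alpha\in[0,A]$, $r_\alpha(y,\lambda)$ is twice continuously differentiable, with second derivative bounded in absolute value by $C(1+y^3)$. Its expansion at zero is
$$
\frac\alpha2\{(y-\lambda)^2-y\}+\alpha^2\Big\{-\frac12\sum_{j<y}j^2+\frac{y\lambda^2}2-\frac{\lambda^3}3\Big\}+o(\alpha^2).
$$
Taylor's formula and the uniform strong law for the second derivative give (ii), with $Q(\alpha)=-\alpha^{-2}Er_\alpha(Y_1,\lambda)$ extended continuously to zero. For $\alpha>0$, $\alpha^2Q(\alpha)$ is a Kullback–Leibler divergence between distinct distributions, so it is positive. Finally, $E\sum_{j<Y_1}j^2=\lambda^3/3+\lambda^2/2$ gives $Q(0)=\lambda^2/4$. □

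**Proof of Lemma 2.2:** The function $\kappa(\lambda+x)/x^2=\int_0^1(1-s)(\lambda+sx)^{-1}ds$ is decreasing on $[-\lambda,\infty)$. If $B>0$, then $\hat\mu_i-\lambda\le B$ gives $\kappa(\hat\mu_i)\ge(\hat\mu_i-\lambda)^2\kappa(\lambda+B)/B^2$. Summing proves the first claim, which is trivial if $B=0$.

For the second claim we may assume $\alpha>0$. Put
$$
\pi=\frac{\alpha\lambda}{1+\alpha\lambda},\qquad N_i=Y_i+\frac1\alpha,\qquad x_i=\pi Y_i+(1-\pi)\hat\mu_i .
$$
Then $N_i-x_i=(1-\pi)(Y_i+\lambda+1/\alpha-\hat\mu_i)$, so $0\le x_i\le N_i$. Also $N_i\pi=\pi Y_i+(1-\pi)\lambda$.

Let $D(x,z)=x\log(x/z)-x+z$. By Jensen's inequality,
$$
\begin{aligned}
\ell_\alpha(Y_i,\lambda e^{\eta_i})-\ell_\alpha(Y_i,\lambda)&=Y_i\eta_i-N_i\log(1-\pi+\pi e^{\eta_i})\\
&\le(Y_i-x_i)\eta_i+D(x_i,N_i\pi)+D\big(N_i-x_i,N_i(1-\pi)\big).
\end{aligned}
$$
For $\eta\in V$, the first terms sum to zero, because $Y-x=(1-\pi)(Y-\hat\mu)\perp V$. By joint convexity of $D$, the second term is at most $(1-\pi)\kappa(\hat\mu_i)$. Since $D(x,z)\le(x-z)^2/z$, the third is at most $(1-\pi)(\hat\mu_i-\lambda)^2/N_i\le\alpha(\hat\mu_i-\lambda)^2$. Thus $\Gamma(\alpha)\le\Gamma(0)+\alpha B^2$, and (4) completes the proof. □

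**Proof of Lemma 3.1:** We construct a random set $J$ that, for each pattern $\sigma(\eta)$, has a substantial probability of being small and containing the support of that pattern.

Write the elements of $V$ as $\eta_i=x_i^T\beta$ with $\beta\in\mathbb R^d$. For each of the finitely many patterns being counted, choose a representative $\beta$ with $\rho(\eta)\le s$. Take $\gamma>0$ such that $\gamma\|\beta\|^2\le1$ for all representatives.

Let $q=\epsilon/52$, and let $R$ contain each index independently with probability $q$. Put
$$
\Sigma_R=\gamma I+\sum_{i\in R}x_ix_i^T,\qquad \tau_i=x_i^T\Sigma_R^{-1}x_i .
$$
Given $R$, draw $G\sim N(0,\Sigma_R^{-1})$ and set
$$
J=\{i:\tau_i>q\}\cup\{i:|x_i^TG|>1/2\}.
$$
The distribution of $J$ is the same for all patterns.

Fix a representative $\beta$, and let $S=\{i:|\eta_i|>1\}$. Since $|S|\le s$, we have $P(R\cap S=\emptyset)\ge e^{-2qs}$. Condition on this event. Then $E\beta^T\Sigma_R\beta\le1+qs$.

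For $i\notin S$, let $\tau_i'=x_i^T\Sigma_{R\cup\{i\}}^{-1}x_i$. It equals $\tau_i$ if $i\in R$ and $\tau_i/(1+\tau_i)$ otherwise, and it is independent of the event $\{i\in R\}$. Therefore
$$
E\sum_{i\notin S}\min(\tau_i,1)\le2E\sum_{i\notin S}\tau_i'=\frac2q\,E\sum_{i\in R}\tau_i\le\frac{2d}q .
$$
By Markov's inequality, with conditional probability at least $1/2$,
$$
\beta^T\Sigma_R\beta\le4(1+qs),\qquad \sum_{i\notin S}\min(\tau_i,1)\le8d/q . \tag{S.1}
$$

Fix such an $R$, and let $\mathcal K=\{z:|x_i^Tz|\le1/4\text{ whenever }\tau_i\le q\}$. The inequality of Šidák (1967) states that the probability of a symmetric rectangle under a centered Gaussian law is at least the product of its marginal probabilities. Together with Chebyshev's inequality, it gives
$$
P(G\in\mathcal K\mid R)\ge\prod_{\tau_i\le q}(1-16\tau_i)\ge\exp\{-32(qs+8d/q)\}.
$$
Since $\mathcal K$ is symmetric,
$$
P(G-\beta\in\mathcal K\mid R)=e^{-\beta^T\Sigma_R\beta/2}\,E\{\cosh(\beta^T\Sigma_RG)1_{\mathcal K}(G)\mid R\}\ge e^{-2-2qs}P(G\in\mathcal K\mid R).
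$$
If $G-\beta\in\mathcal K$, then $S\subset J$. Moreover, each $i\in J$ then either has $|\eta_i|>1/4$, or lies outside $S$ and has $\tau_i>q$. By (S.1), $|J|\le N:=16s+8d/q^2$. Thus every pattern satisfies
$$
P(S\subset J,\ |J|\le N)\ge\tfrac12\exp(-2-36qs-256d/q). \tag{S.2}
$$

The sets $\{i:x_i^T\beta>1\}$, $\beta\in\mathbb R^d$, form a class of VC dimension at most $d$. By Sauer (1972), they have at most $(eN/d)^d$ traces on a set of size at most $N$. The same holds for the sets $\{i:x_i^T\beta<-1\}$. Hence at most $(eN/d)^{2d}$ patterns are supported in a given $J$ with $|J|\le N$.

Summing (S.2) over the patterns, we find that their number is at most
$$
2\exp(2+36qs+256d/q)\,(eN/d)^{2d}.
$$
Since $2d\log(eN/d)\le qN+2d\log(2/q)$, this is at most $\exp(52qs+C_\epsilon d)$. □

**Proof of Lemma 3.2:** For $\alpha\in[0,A]$, put $\psi_\alpha(y,t)=(1+\alpha\lambda)\{\ell_\alpha(y,\lambda e^t)-\ell_\alpha(y,\lambda)\}$. Since $\Gamma(\alpha)\ge0$, we have $\Gamma(\alpha)\le\sup_{\eta\in V}\sum_i\psi_\alpha(Y_i,\eta_i)$.

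At $t=0$, $\psi_\alpha$ vanishes and has derivative $y-\lambda$. With $\mu=\lambda e^t$, its second derivative is $-(1+\alpha\lambda)\mu(1+\alpha y)/(1+\alpha\mu)^2$. This is negative everywhere, and at most $-2c_0$ for $|t|\le1$, where $c_0>0$ depends only on $\lambda$. Concavity gives the first inequality below, and integrating (2) from $\lambda$ to $y$ gives the second:
$$
\psi_\alpha(y,t)\le(y-\lambda)t-c_0\min(t^2,|t|),\qquad \psi_\alpha(y,t)\le(1+A\lambda)\kappa(y). \tag{S.3}
$$
Since $P(Y_1=y)\le e^{-\kappa(y)}$, we have $Ee^{\kappa(Y_1)/2}<\infty$.

Choose $\omega\ge\max(1,1/c_0)$ so large that both variables
$$
\xi_i^\pm=(1+A\lambda)\kappa(Y_i)-c_0\omega\,1\{\pm(Y_i-\lambda)\le0\}
$$
have mean at most $-1$. By (S.3), $\psi_\alpha(Y_i,\omega t)\le\xi_i^\pm$ when $\pm t>1$, and $\psi_\alpha(Y_i,\omega t)\le\omega(Y_i-\lambda)t-t^2$ when $|t|\le1$. Hence $\Gamma^*\le\sup_{\eta\in V}\{W(\eta)-\rho(\eta)\}$, where
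$$
W(\eta)=\omega\sum_{\sigma_i(\eta)=0}(Y_i-\lambda)\eta_i+\sum_{\sigma_i(\eta)=\pm1}(\xi_i^\pm-E\xi_i^\pm).
$$

Fix $s\ge1$ and a pattern $\sigma$ arising from some $\eta$ with $\rho(\eta)\le s$. The second sum depends only on $\sigma$ and has at most $s$ independent, centered, subexponential terms. By Bernstein's inequality, it exceeds $s/4$ with probability at most $e^{-cs}$.

The vector $(\eta_i)_{\sigma_i=0}$ lies in the intersection of $\{\|u\|_\infty\le1,\ \|u\|_2^2\le s\}$ with a subspace of dimension at most $d$. This symmetric convex body has a $1/2$-net of size at most $5^d$ in its own norm. The supremum of a linear form over the body is at most twice its maximum over the net. Applying Bernstein's inequality at each net point, the supremum of the first term of $W$ exceeds $s/4$ with probability at most $5^de^{-cs}$.

Lemma 3.1 with a sufficiently small $\epsilon$ now gives
$$
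P\Big\{\sup_{\eta\in V,\ \rho(\eta)\le s}W(\eta)>s/2\Big\}\le e^{Cd-cs}.
$$
Apply this with $s=2^js_0$ for $j\ge0$, where $s_0=C'(d+x)$. For a large constant $C'$, the probabilities sum to at most $e^{-x}$. Outside these events, $W-\rho\le s_0/2$ where $\rho\le s_0$, and $W-\rho\le0$ where $2^{j-1}s_0<\rho\le2^js_0$ for some $j\ge1$. □

**Proof of Theorem 3.1:** By Lemma 2.1 and (4), almost surely for all large $n$,
$$
0\le\hat\alpha U_n-cn\hat\alpha^2+\Gamma^*,\qquad\text{and hence}\qquad \hat\alpha\le C\big(|U_n|/n+\sqrt{\Gamma^*/n}\,\big). \tag{S.4}
$$
Lemma 3.2 gives the rate in (i). Taking $x=2\log n$ there and using the Borel–Cantelli lemma, we have $\Gamma^*\le C(d+\log n)$ for all large $n$, almost surely. Since $U_n/n\to0$ almost surely, (i) follows.

By Lemma 2.2 and $\kappa(x)\sim x\log x$, the bound $\Gamma(0)\le t$ with $t\ge2$ implies $B\le Ct/\log t$. Let $d\le d^*=c_1D_n$. Lemma 3.2 with $x=d^*$, together with (S.4), shows that whp
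$$
\hat\alpha B\le C\sqrt{d^*/n}\;\frac{d^*}{\log n}=Cc_1^{3/2},
$$
where $C$ does not depend on $c_1$. Choose $c_1$ so that the right side is at most 1. Lemma 2.2 then gives, whp,
$$
0\le\Lambda_n/2\le R_n(\hat\alpha)+\hat\alpha B^2\le\hat\alpha(U_n+B^2)-cn\hat\alpha^2 . \tag{S.5}
$$
Lemma 3.2 with $x=n^{1/5}$ also gives, whp,
$$
B^2\le C(\sqrt n\,t_n+n^{2/5}). \tag{S.6}
$$
Hence $\hat\alpha=O_P\{(1+t_n)/\sqrt n\}$, which is (ii). □

**Proof of Lemma 3.3:** Take $M_0\ge\max(e,2\lambda)$, so that $b\ge1$. By Chebyshev's inequality, $P(\bar Y_{(2)}>M)\le4\lambda/(mM^2)$, which tends to zero because $k\to\infty$.

For $v\in[\lambda e^{-2\beta_0},\lambda]$, define $L(v)$ and $g(v)$ by the first two equations of (5). We have $\beta_0M\le k/(bm)\le2\beta_0M$. By (6), whp and for all such $v$,
$$
\delta\beta_0M\le L(v)\le(1+4\lambda)M,\qquad |g(v)-\bar Y_{(0)}|\le8\lambda k/n .
$$
For small $\epsilon_0$ and large $M_0$, it follows that whp
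$$
|\log(g(v)/\lambda)|\le\beta_0/4,\qquad |b^{-1}\log(L(v)/g(v))-\beta_0|\le\beta_0/4 .
$$
The continuous function $\log(g(v)/v)-b^{-1}\log(L(v)/g(v))$ is therefore positive at $v=\lambda e^{-2\beta_0}$ and negative at $v=\lambda$. Any of its zeros gives the required solution. □

**Proof of Lemma 3.4:** By Theorem 3.1, $\hat\alpha\to0$ in probability. Lemma 2.1 and (S.5) give, whp,
$$
\frac{\Lambda_n}2\le\hat\alpha(U_n+B^2)-n\hat\alpha^2\Big\{\frac{\lambda^2}4+o_P(1)\Big\}\le\{1+o_P(1)\}\frac{(U_n+B^2)_+^2}{n\lambda^2}.
$$
Together with (S.6), this proves (i).

For (ii), we first record a bound for Example 3.1 with $k\to\infty$. Whp,
$$
n_0(\bar Y_{(0)}-\lambda)^2\le k,\qquad \sum_{i\notin I_0}Y_i^2\le Ck . \tag{S.7}
$$
The function $x\mapsto\sum_{I_0}r_\alpha(Y_i,x)$ has derivative $n_0\alpha(x-\bar Y_{(0)})/(1+\alpha x)$. Thus, for every $x>0$,
$$
\sum_{I_0}r_\alpha(Y_i,x)\ge\sum_{I_0}r_\alpha(Y_i,\lambda)-\tfrac12\alpha n_0(\bar Y_{(0)}-\lambda)^2 . \tag{S.8}
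$$
Apply (3) to both $r_\alpha(Y_i,\mu_i)$ and $r_\alpha(Y_i,\lambda)$ for $i\notin I_0$. On the event (S.7), for all $\alpha\ge0$ and all positive vectors $\mu$ that are constant on $I_0$, we obtain
$$
\sum_ir_\alpha(Y_i,\mu_i)\ge R_n(\alpha)-C\alpha k+\sum_{i\in I_2}\int_{Y_i}^{\mu_i}\frac{\alpha(x-Y_i)}{1+\alpha x}\,dx . \tag{S.9}
$$

*Case 1: $d\ge n^{1/5}$.* Use the design of Lemma 3.3 with $m=1$ and $M=d/(2\log n)$. For large $n$ we have $k+2\le d$, $k\le\epsilon_0n$ and $M\le n^{1/3}$, and also $k=o(M^2)$. The single count in $I_2$ is $O_P(1)$, whereas $cM\le L\le CM$. Hence, at $\mu=\hat\mu$, the integral in (S.9) is whp at least $c\alpha M^2$ for all $\alpha\le1/M$. This gives $h(\alpha)-h(0)\ge R_n(\alpha)+c\alpha M^2$ for these $\alpha$.

*Case 2: $d<n^{1/5}$.* Use the design consisting of the intercept alone. By (S.8) applied to the whole sample, $h(\alpha)-h(0)\ge R_n(\alpha)-\alpha O_P(1)$. In this case $\sqrt n\,t_n=o(n^{2/5})$.

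In both cases, whp,
$$
h(\alpha)-h(0)\ge R_n(\alpha)+\alpha(c\sqrt n\,t_n-n^{2/5}),\qquad 0\le\alpha\le n^{-1/3}.
$$
Let $W_n=(U_n+c\sqrt n\,t_n-n^{2/5})_+$ and take $\alpha=2W_n/(n\lambda^2)$. Since $d\le D_n$, this value is $o_P(n^{-1/3})$. Lemma 2.1 gives $\Lambda_n/2\ge\{1+o_P(1)\}W_n^2/(n\lambda^2)$, which proves (ii). □

**Proof of Theorem 3.2:** For (i), we may replace $d$ by $\min(d,\lfloor\epsilon_0n\rfloor)$, at the cost of changing $c$. Let $K$ be a large constant to be chosen. The constants denoted by $C$ below do not depend on $K$. Use the design of Lemma 3.3 with
$$
M=K^2\sqrt{n/d},\qquad m=\Big\lfloor\frac d{2M\log M}\Big\rfloor .
$$
If $c_2^{3/2}\ge2K^2$, then for large $n$ we have $m\ge1$ and $d/4\le k\le d-2$. We work on the intersection of (6), (S.7), the conclusions of Lemmas 2.1 and 3.3, and the event $U_n^2\le nd/K$. This intersection holds whp.

We first show that the profile likelihood is large at $\alpha_1=K/M=K^{-1}\sqrt{d/n}$. Starting from the Poisson fit, keep $\gamma$, increase $\beta$ by $\beta_0$, and maximize the Poisson likelihood over the $\theta_j$ again. Call the resulting mean vector $\mu'$. This replaces $v$ by $ve^{-\beta_0}$ and $L$ by $LM$.

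Let $\mu''$ equal $L$ on $I_2$ and agree with $\mu'$ elsewhere. It differs from $\hat\mu$ only on the pairs, so by (6),
$$
\sum_i\ell_0(Y_i,\mu_i'')\ge h(0)+k\delta\beta_0 .
$$
By (2), $\partial\ell_{\alpha_1}/\partial\log\mu\ge-1/\alpha_1$. Passing from $\mu''$ to $\mu'$ therefore lowers the NB log-likelihood by at most $m\log M/\alpha_1\le k/K$. Apply (S.9) to $\mu''$, dropping the nonnegative integrals, and use $R_n(\alpha_1)\ge-\alpha_1|U_n|-Cn\alpha_1^2$. We obtain
$$
h(\alpha_1)-h(0)\ge k\delta\beta_0+R_n(\alpha_1)-C\alpha_1k-\frac kK\ge\Big(\frac{\delta\beta_0}4-\frac CK\Big)d . \tag{S.10}
$$

Next consider $\alpha\le1/(C_0M)$, where the constant $C_0\ge\max(1,\lambda)$ satisfies $L\le C_0M$. The condition of Lemma 2.2 holds on $I_2$ by this choice, on $I_1$ because $\hat\mu_i\le Y_i+\lambda$, and on $I_0$ because $g\le2\lambda$. By Lemma 3.3 and (S.7), $B^2\le C(k+mM^2)$. Since $R_n(\alpha)\le CU_n^2/n$, we get
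$$
h(\alpha)-h(0)\le\frac{Cd}K+C\Big(\frac kM+mM\Big)\le\frac{Cd}{\log K}. \tag{S.11}
$$
For large $K$, the right side of (S.11) is smaller than that of (S.10). Every maximizer then satisfies $\hat\alpha>1/(C_0M)=c\sqrt{d/n}$, proving (i).

For (ii), use the designs of Lemma 3.4(ii). By (S.5) and (S.6), whp
$$
\Lambda_n\le C\sqrt n\,\hat\alpha\,(1+|Z_n|+t_n).
$$
On the event $1\le Z_n\le2$, Lemma 3.4(ii) gives $\Lambda_n\ge c(1+t_n)^2$ outside a set of vanishing probability. Hence $\hat\alpha\ge c(1+t_n)/\sqrt n$ there, and the event has positive limiting probability. If $t_n\to\infty$, the same argument applies on $|Z_n|\le\sqrt{t_n}$, which holds whp. □

**Proof of Theorem 3.3:** Note that $t_n=\{d/(n^{1/4}\log n)\}^2$. It suffices to consider subsequences along which $t_n\to t\in[0,\infty]$.

If $t<\infty$, then $d\le c_1D_n$ eventually. With $Z\sim N(0,1)$, Lemma 3.4 gives
$$
P(Z+ct>z_a)\le\liminf\pi_n\le\limsup\pi_n\le P(Z+Ct>z_a).
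$$
Both bounds equal $a$ if $t=0$, and both lie in $(a,1)$ if $0<t<\infty$.

If $t=\infty$, apply Lemma 3.4(ii) with $\min(d,\lfloor c_1D_n\rfloor)$ in place of $d$. The corresponding $t_n$ still diverges, so $\pi_n\to1$. □

**Proof of Theorem 4.1:** We may assume $d\le\epsilon_1n$, where $\epsilon_1$ is a small constant to be chosen. The constants $c,C$ within the proof do not depend on $\epsilon_1$. Put $H_0=EH(\lambda e^{-\beta_0})>0$, and use Example 3.1 with
$$
k=d-2,\qquad b=-s,\qquad s=\frac4{\beta_0}\log\frac nd,\qquad m=\Big\lceil\frac{kH_0}{\lambda s}\Big\rceil .
$$
Then $m\to\infty$, $m$ has order $d/\log(n/d)$, and $d\le C\sqrt{nm}$. For small $\epsilon_1$, we also have $s\ge4$ and $m\le k$. Whp, within each of $I_0,I_1,I_2$, the average of $Y_i^3$ is at most $C$, and the values 1 and 2 each have relative frequency at least $c$.

*Step 1: the Poisson fit.* For $v\in[\lambda e^{-2\beta_0},\lambda e^{-\beta_0/2}]$, define $L(v)$ and $g(v)$ by the first two equations of (5). As in the proof of Lemma 3.3, whp $|\log(g(v)/\lambda)|\le\beta_0/4$. Hence
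$$
0<g(v)\{v/g(v)\}^s\le2\lambda e^{-s\beta_0/4}=2\lambda d/n .
$$
For fixed $v$, $L(v)$ converges in probability to $\lambda\{1-EH(v)/H_0\}$. This limit is positive at the left endpoint of the interval and negative at the right endpoint. For small $\epsilon_1$, the intermediate value theorem shows that whp (5) has a solution with $0<L\le2\lambda d/n$.

*Step 2: the likelihood ratio.* We claim that whp, for all $0<g\le T/n_0$ and $w\ge0$,
$$
\sum_{i\in I_0}\sum_{j<Y_i}\frac j{g+jw}-\frac T2\ge-C(\sqrt{nm}+nw). \tag{S.12}
$$
The left side decreases in $g$, so take $g=T/n_0$. We have $n_0=n+O(\sqrt{nm})$. Since $m\to\infty$, whp
$$
T=n\lambda+O(\sqrt{nm}),\qquad \sum_{I_0}\binom{Y_i}2=\frac{n\lambda^2}2+O(\sqrt{nm}).
$$
The claim now follows from $j/(g+jw)\ge j/g-j^2w/g^2$.

The Poisson fit has $\sum_i\hat\mu_i=T$, so it satisfies $g\le T/n_0$. Let $w_1=(d/n)^{2/3}$. For small $\epsilon_1$, each count equal to 2 in $I_2$ contributes $\log(1+w_1/L)\ge\frac14\log(n/d)$ to the double sum in (7). Integrating (S.12) over $[0,w_1]$ and using $q'\le1/2$, we get
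$$
\tilde\Lambda_n/2\ge F(\hat\mu,w_1)\ge cm\log(n/d)-C(w_1\sqrt{nm}+nw_1^2)\ge(c-C\epsilon_1^{1/6})d\ge c_3d, \tag{S.13}
$$
where $c_3>0$ does not depend on $\epsilon_1$ once $\epsilon_1$ is small.

*Step 3: existence of the MLE.* A count equal to 1 has probability $ue^{-u-q(w)}$, and such counts occur in both $I_0$ and $I_2$. On any superlevel set of the log-likelihood, $w$, $\log g$ and $\log L$ are therefore bounded. So are the $\theta_j$, since for bounded $w$ every count has probability tending to zero as $u\to\infty$. Hence a maximizer $(u,w)$ exists.

From now on $g,v,L$ refer to any such maximizer. By (S.13) and $\sum_i\ell_0(Y_i,u_i)\le h(0)$, it satisfies
$$
w>0,\qquad F(u,w)\ge c_3d . \tag{S.14}
$$
Its log-likelihood is at least $h(0)\ge-Cn$ whp, and at most $\#\{i\in I_0:Y_i=1\}\log g$. Thus $g\ge c$.

The derivative of (7) with respect to $\log u_i$ is $N_i-u_i$, where $N_i=\sum_{j<Y_i}u_i/(u_i+jw)\in[0,Y_i]$. The likelihood equations for $\gamma$, the $\theta_j$ and $w$ imply, respectively,
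$$
g\le\frac T{n_0},\qquad \sum_{I_1}u_i\le\sum_{I_1}Y_i+2kv,\qquad \sum_i\sum_{j<Y_i}\frac j{u_i+jw}=Tq'(w). \tag{S.15}
$$

*Step 4: the lower bound for $w$.* Suppose that $w\le\zeta\sqrt{m/n}$, where $\zeta\in(0,1]$. By (S.12) and (S.15),
$$
\sum_{i\in I_2}\sum_{j<Y_i}\frac{jw}{L+jw}\le C(w\sqrt{nm}+nw^2)\le C\zeta m .
$$
If $L\le w$, the left side is at least $cm$. Fix $\zeta$ small enough to exclude this, so that $L>w$. Then $v=g^{1-1/s}L^{1/s}\ge cw^{1/4}$. The two values $u_i$ in each pair have product $v^2$, so (S.15) gives
$$
\sum_{I_1}\frac w{u_i}=\frac w{v^2}\sum_{I_1}u_i\le Ck\sqrt w .
$$

By concavity, $q(w)\ge wq'(w)$. The last equation of (S.15) therefore yields
$$
F(u,w)\le\sum_i\sum_{j<Y_i}\phi(jw/u_i),\qquad \phi(x)=\log(1+x)-\frac x{1+x}\le\min(x^2,\sqrt x).
$$
The indices in $I_0$ contribute at most $Cnw^2\le Cm$. Those in $I_2$ contribute at most $\sum_{I_2}Y_i^3\le Cm$. By the Cauchy–Schwarz inequality, those in $I_1$ contribute at most
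$$
\Big(\sum_{I_1}Y_i^3\Big)^{1/2}\Big(\sum_{I_1}\frac w{u_i}\Big)^{1/2}\le Ckw^{1/4}.
$$
Thus $F(u,w)\le Cd\{1/\log(1/\epsilon_1)+\epsilon_1^{1/8}\}$, which contradicts (S.14) for small $\epsilon_1$.

Every maximizer therefore has $w>\zeta\sqrt{m/n}$, and so
$$
1-\hat p=1-e^{-w}\ge c\sqrt{\frac d{n\log(en/d)}}\,.
$$
□
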